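# THE COMPUTATIONAL LIMITS OF DENSITY ESTIMATION FOR CLUSTERED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far kernel estimation of a marginal density can be improved when the data consist of $k$ clusters of equal size $m$. The observations follow an error components model whose unknown component densities obey tail and variation bounds. The marginal density has $s\ge2$ square integrable derivatives, and $m$ grows like a power of $n=km$. Up to factors $n^{o(1)}$, the best worst-case integrated mean squared error has the form $1/k+(n\Gamma)^{-2s/(2s+1)}$. Kernel estimators have $\Gamma=1$, and unrestricted estimators have $\Gamma=m^{1/2}$. The main result is that, under the planted clique conjecture, the limit for polynomial-time estimators is $\Gamma=m^{1/4}$. Under a conjecture on sparse principal components, the limit in time $\exp(m^\tau)$, $0<\tau<1/2$, is $\Gamma=m^{1/4+\tau/2}$. One family of estimators attains the last three limits. For $s=2$ and the best cluster size, the kernel, polynomial-time and unrestricted rates are $n^{-4/5}$, $n^{-5/6}$ and $n^{-6/7}$.

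*Key Words:* Cluster sampling; Error components; Kernel density estimation; Minimax lower bound; Planted clique.

*JEL Classification:* C14, C42.

## 1. INTRODUCTION

Kernel methods for clustered data are by now reasonably well understood. Breunig (2001) studied the integrated mean squared error (IMSE) of the kernel density estimator under cluster sampling. He proposed a fourth-order kernel with a window width that depends on the intra-cluster correlation, and illustrated it in a normal error components model. Shimizu (2024) developed kernel theory for clusters of growing size. In this work the cluster labels help to choose the window width and the standard errors, but the estimator pools the observations. Here I keep Breunig's error components model, leave both component densities unknown, and ask what the best use of the labels can achieve.

Much is known about estimating the components themselves (see Horowitz and Markatou (1996), Li and Vuong (1998), Hall and Yao (2003), and Comte and Kappus (2015); Castillo and Loubes (2009) treat a related model with random shifts). It is also known that a convolution can be estimated unusually quickly when its summands are observed or can be recovered as residuals (see Frees (1994) and Schick and Wefelmeyer (2013)). A cluster mean, however, locates the cluster effect only to within $m^{-1/2}$. In the cases of interest, this is much coarser than the window width.

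Below, I show that for balanced clusters of polynomially growing size the answer depends on computing time. The labels can multiply the effective sample size by $m^{1/2}$. An estimator that multiplies it by a power of $m$ above $m^{1/4}$ would, however, detect small cliques in random graphs. This holds although the target is a smooth function of one variable and no sparsity is assumed. The reduction and the upper bounds are unconditional. The resulting bounds on running time rest on two conjectures, stated in Section 3.

Reductions from planted clique were developed for high-dimensional problems by Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler, and Huleihel (2018, 2019). Lou, Bresler, and Pananjady (2025) give reductions from Gaussian observations to other models. The closest result to the trade-off found here is that of Ding, Kunisky, Wein, and Bandeira (2024) for sparse principal components. I know of no earlier computational lower bound for the present problem. The main task is to turn one noisy matrix into a complete cluster sample from a pair of smooth densities.

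## 2. DENSITY ESTIMATION WITH A TIME BUDGET

Suppose that, for $c=1,\dots,k$ and $i=1,\dots,m$,

$$x_{ci}=u_c+\varepsilon_{ci},\qquad u_c\sim g,\quad \varepsilon_{ci}\sim q,\quad\text{all independent.}\tag{A1}$$

The target is $f=g*q$, with characteristic function $\phi=\phi_g\phi_q$. Fix $s\ge2$ and assume

$$\begin{aligned}&\text{(i) } g(x),\,q(x)\le M/(1+x^4),\\&\text{(ii) the total variation of } q\text{ is at most } M,\\&\text{(iii) } \textstyle\int|t|^{2s}|\phi(t)|^2dt\le M.\end{aligned}\tag{A2}$$

Note that (ii) gives $|\phi_q(t)|\le M/|t|$. Fix $\rho\in(0,1)$, and let $g_0$ and $q_0$ be the $N(0,\rho)$ and $N(0,1-\rho)$ densities. I take $M$ so large that this normal pair satisfies (A2) with $M/2$. Except in Lemma 1 and Section 4, the design satisfies, for a fixed $\gamma>0$,

$$n^\gamma\le m\le n^{1/3},\qquad n=km.\tag{A3}$$

Let $R(\hat f)$ be the supremum of $E\int(\hat f-f)^2$ over (A2), and write

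$$r(\Gamma)=\frac1k+(n\Gamma)^{-2s/(2s+1)}.$$

The running time of an estimator is the time needed to calculate $\hat f(x)$ at one point. Randomization is allowed.[^1]

Throughout, $n$ is large and $C$ denotes constants depending only on $s,M,\rho,\gamma$. A quantity is *negligible* if it is uniformly $O(n^{-a})$ for every $a$. Polynomially many negligible terms have a negligible sum.

We begin with two benchmarks.

**Lemma 1**

Under (A1) and (A2), for any $m$, every estimator has $R\ge1/(Ck)$. The smallest $R$ among kernel estimators with a non-random kernel and window width is of order $r(1)$.

**Proof**

Shift $g_0$ by a small multiple of $k^{-1/2}$. The Kullback–Leibler divergence between the laws of $(u_1,\dots,u_k)$ is bounded, while $f$ moves by a squared distance of order $1/k$. This proves the first claim.

The empirical characteristic function $\phi_n$ has variance

$$\operatorname{Var}\phi_n(t)=\frac{1-|\phi_q(t)|^2}{n}+\frac{|\phi_q(t)|^2(1-|\phi_g(t)|^2)}{k}.\tag{1}$$

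A kernel estimator has Fourier transform $K^*(t)\phi_n(t)$ for a non-random $K^*$. Put $T=\lceil n^{1/(2s+1)}\rceil$. The indicator of $[-T,T]$ gives $R\le Cr(1)$.

Conversely, if $|K^*|\ge1/2$ on half of $[T,2T]$, the integrated variance at the normal pair is at least $T/(Cn)$. Otherwise $|K^*|<1/2$ on half of some $[t,t+1]\subset[T,2T]$. For a small constant $a$, the pair $g_0(x)(1+a\sin tx)$, $q_0(x)(1+at^{-s}\sin tx)$ satisfies (A2) and has $|\phi|\ge t^{-s}/C$ on that interval. The squared bias is then at least $T^{-2s}/C$. ∎

To do better, we arrange the data into matrices of rank one. We may suppose that $E\varepsilon_{ci}=0$, since moving a constant between the components affects none of the bounds used below.

Take three disjoint groups of $p=\lfloor m/3\rfloor$ elements from each cluster, with means $V_c=u_c+\zeta_c$, $V_c'$ and $V_c''$. Let $\chi$ be the characteristic function of $\zeta_c$. Put $\ell=\lfloor\sqrt m/C_0\rfloor$, where $C_0\ge1$ depends on $M$ and ensures that $\ell^2E\zeta_c^2\le1/16$. Then $|\chi(y)-1|\le1/32$ for $|y|\le\ell$.

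A *block* is a set of frequencies $W=\{t_0,t_0+1,\dots,t_0+\ell-1\}$ with real $t_0\ge m$. For $t,w\in W$, define

$$\hat B_{tw}=\frac1{kp}\sum_{c=1}^k\ \sum_{i\text{ in group 2}}\exp\{\mathrm itV_c+\mathrm iw(x_{ci}-V_c)\}.$$

Its mean is $A_{tw}\chi(t-w)$, where $A_{tw}=\phi_g(t)\phi_q(w)$. The matrix $A$ has rank at most one, and its diagonal is $\phi$.

The factor $\chi$ is removed by the device of Kotlarski (1967). With $\eta=\log\chi$,

$$\eta(z)=\int_0^z\frac{\mathrm i\,E[(V_c-V_c'')e^{\mathrm iy(V_c-V_c')}]}{E\cos y(V_c-V_c')}\,dy,\qquad |z|\le\ell,$$

because the numerator is $\chi'(y)\overline{\chi(y)}$ and the denominator is $|\chi(y)|^2$. To obtain $\hat\eta$, replace expectations by averages over clusters, raise the denominator to $1/2$ whenever it is smaller, and project the integral onto the unit disc.

The numerator is at most $C/\sqrt m$ in modulus, and its estimate has variance at most $C/(km)$. The average in the denominator has variance at most $1/k$. Thus the integrand has mean squared error at most $C/(km)$, and

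$$E|\hat\eta(z)-\eta(z)|^2\le C/k.\tag{2}$$

Set $\hat A_{tw}=\hat B_{tw}e^{-\hat\eta(t-w)}$. We measure its error in the norm

$$\mathcal N(F)=\max_{\emptyset\ne S\subset W}\|F_S\|/\sqrt{|S|},$$

where $F_S$ is the principal submatrix indexed by $S$ and $\|\cdot\|$ is the operator norm. This norm is at most the Frobenius norm.

**Lemma 2**

Under (A1)–(A3), $E\,\mathcal N(\hat A-A)^2\le C\log^2n/n$ for every block.

**Proof**

Let $\tilde B$ be the conditional mean of $\hat B$ given all the $(u_c,\zeta_c)$, so that

$$\tilde B_{tw}=\phi_q(w)\,k^{-1}\sum_c e^{\mathrm itu_c+\mathrm i(t-w)\zeta_c}.$$

Put $U_1=\tilde B-E\hat B$ and $U_2=\hat B-\tilde B$. Since $|\phi_q(w)|\le M/m$, the expected squared Frobenius norm of $U_1$ is at most $\ell^2M^2/(m^2k)\le C/n$.

Next consider $U_2$. For a unit vector $a\in\mathbb C^S$, let $P_a(x)=\sum_{t\in S}a_te^{\mathrm itx}$. The function $|P_a|^2$ has period $2\pi$, has average one, and is at most $|S|$. By (A2)(i), $E|P_a(V_c)|^2\le C$ and $\sup_zE|P_a(\varepsilon_{ci}-z)|^2\le C$.

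Apply Hoeffding's inequality to the entries of $(k^{-1}\sum_ce^{\mathrm i(t-w)V_c})_{t,w}$. Outside an event of negligible probability,

$$k^{-1}\sum_c|P_a(V_c)|^2\le C+\ell\log n/\sqrt k\le C+1\quad\text{for all } S \text{ and } a.$$

Condition on the $(u_c,\zeta_c)$ outside this event. For unit vectors $a$ and $b$, the form $a'(U_2)_Sb$ is the average of the $kp$ independent centered versions of $P_a(V_c)P_b(\varepsilon_{ci}-\zeta_c)$. These are bounded by $2|S|$, and their average variance is at most $C$. By Bernstein's inequality, the form exceeds $\sqrt{|S|/n}\,\log n$ in modulus with probability at most $4\exp(-|S|\log^2n/C)$.

Take a union bound over the sets $S$, of which at most $\ell^{|S|}$ have each size, and over $1/4$-nets of at most $9^{2|S|}$ points for $a$ and for $b$. This gives $\mathcal N(U_2)\le2\log n/\sqrt n$, except with negligible probability. When this bound holds, we also have $\max|\hat B_{tw}|\le C/m$. All the matrices have bounded entries, so the exceptional event contributes negligibly.

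Finally, multiplying the entries of $F$ by $\chi(t-w)$ gives $E[DFD^*]$, where $D=\operatorname{diag}(e^{\mathrm i(t-t_0)\zeta_c})$. On each principal submatrix this changes $F_S$ by at most $2\ell E|\zeta_c|\,\|F_S\|\le\|F_S\|/2$. Dividing by $\chi(t-w)$ therefore at most doubles $\mathcal N$. Now

$$(\hat A-A)_{tw}=\frac{(U_1+U_2)_{tw}}{\chi(t-w)}+\hat B_{tw}\big(e^{-\hat\eta(t-w)}-e^{-\eta(t-w)}\big).$$

By (2), the last term has expected squared Frobenius norm at most $C\ell^2/(m^2k)\le C/n$. ∎

Now choose an integer search depth $1\le j\le\sqrt m$. As in Ding et al. (2024), we search over small subsets. Let $\mathcal S$ consist of $W$ and its non-empty subsets of size at most $j$. For $S\in\mathcal S$, let $d^S$ be the diagonal of a best rank-one approximation to $\hat A_S$. Define $(\hat\phi(t))_{t\in W}$ as a minimizer over $z\in\mathbb C^W$ of

$$\max_{S\in\mathcal S}\ |S|^{-1/2}\|z_S-d^S\|_1.\tag{3}$$

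Here $\|\cdot\|_1$ adds the absolute values of the real and imaginary parts, so (3) is a linear program.

Write $\mathcal N=\mathcal N(\hat A-A)$. The rank-one approximation differs from $A_S$ by a matrix of rank at most two and norm at most $2\sqrt{|S|}\,\mathcal N$. The moduli of the diagonal entries of a matrix sum to at most the sum of its singular values. Hence (3) is at most $6\mathcal N$ at the true $\phi$, and

$$\sum_{t\in S}|\hat\phi(t)-\phi(t)|\le12\sqrt{|S|}\,\mathcal N\qquad(S\in\mathcal S).$$

In particular, the $i$th largest error is at most $12\mathcal N/\sqrt{\min(i,j)}$. Summing the $j$ largest squares directly, and using $S=W$ for the others, gives

$$\sum_{t\in W}|\hat\phi(t)-\phi(t)|^2\le144\,\mathcal N^2\big(1+\log j+\sqrt{\ell/j}\big).\tag{4}$$

To assemble the estimator, put $\Gamma=m^{1/4}j^{1/2}$ and $T=(n\Gamma)^{1/(2s+1)}$, and work on the grid $\mathbb Z/n$. For $0\le t<m$ use $\hat\phi=\phi_n$. Partition the grid points of $[m,m+\ell\lceil T/\ell\rceil)$ into $n\lceil T/\ell\rceil$ blocks, and use (3) on each. Set $\hat\phi=0$ at larger $t$, and $\hat\phi(-t)=\overline{\hat\phi(t)}$. Define

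$$\hat f_j(x)=\frac1{2\pi n}\sum_{t\in\mathbb Z/n}\hat\phi(t)e^{-\mathrm itx}\quad(|x|\le\pi n),\qquad \hat f_j(x)=0\text{ otherwise.}$$

**Theorem 1**

Under (A1)–(A3), the estimator $\hat f_j$ has running time at most $n^{Cj}$, and

$$R(\hat f_j)\le C\log^3n\cdot r(m^{1/4}j^{1/2}).$$

**Proof**

The family $\mathcal S$ has at most $2\ell^j$ members, which gives the running time.

Since $f(x)\le C/(1+x^4)$, replacing $f$ by its periodization on $[-\pi n,\pi n]$ costs $O(1/n)$. By Parseval's identity, it remains to bound $n^{-1}\sum_tE|\hat\phi(t)-\phi(t)|^2$.

By (1), the frequencies below $m$ contribute at most $C/k$. By (4) and Lemma 2, the blocks contribute at most

$$C(T/\ell+1)\sqrt{\ell/j}\,\frac{\log^3n}{n}\le C\log^3n\Big(\frac T{n\Gamma}+\frac1k\Big).$$

The omitted frequencies contribute at most $\int_{|t|\ge T}|\phi|^2+n^{-1}\int|(|\phi|^2)'|\le MT^{-2s}+C/n$. ∎

## 3. LOWER BOUNDS

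Consider the following *spike problem*. We observe the $N\times N$ matrix

$$Y=\mu\,\xi\xi'+Z,$$

where $Z$ has independent standard normal entries. Under the null, $\xi=0$. Under the alternative, $\xi\in\{-1,0,1\}^N$ has between $\kappa/2$ and $2\kappa$ non-zero entries and is drawn from a given distribution that can be sampled in polynomial time. The *error* of a test is the sum of its two error probabilities.

Put $\Delta=\lceil\log n\rceil$ and assume

$$1\le\kappa\le N\le\sqrt m/\Delta,\qquad 0<\mu\le1,\qquad\kappa\mu\le\sqrt N.\tag{A4}$$

We will embed this problem in a cluster sample. Redefine

$$\Gamma=\frac{\sqrt m}{\kappa\mu^2}\ge m^{1/4},\qquad T=(n\Gamma)^{1/(2s+1)}.$$

Only the case $T^{2s}\le k$ will be needed. In that case $T\ge m\Gamma$, so that

$$m^{5/4}\le T\le k^{1/4},\qquad m\le k^{1/5}.\tag{5}$$

Let $G=\Delta\lceil\sqrt m\rceil$ and $J=\lfloor T/G\rfloor-1$. The blocks are now

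$$W_j=\{jG+\Delta,\ jG+2\Delta,\ \dots,\ jG+N\Delta\},\qquad j=1,\dots,J.$$

They lie in $[G,T]$, have width at most $\sqrt m$, and are at least $G/2$ apart. We have

$$NJ\le T/\Delta^2,\qquad J\kappa\mu^2/n\asymp T^{-2s}/\log n.\tag{6}$$

Assign to each block a vector $(\xi_t)_{t\in W_j}$ which is either zero or a possible value of the spike. Put

$$H(x)=\sum_{j=1}^Je_j\sum_{t\in W_j}\xi_t\sin tx.$$

The signs $e_j=\pm1$ are a fixed function of these vectors, chosen so that $\|H\|_\infty\le C\kappa\sqrt{J\log n}$. Such signs exist by the usual Salem–Zygmund argument: take random signs, apply Hoeffding's inequality at $n^3$ equally spaced points of $[0,2\pi]$, and use $|H'|\le T^2\le n$. Define

$$g=g_0(1+\alpha H),\qquad q=q_0(1+\beta H),\qquad\beta^2=\frac1{mJ\kappa\sqrt k\log n},\qquad\alpha\beta=\frac{2\mu}{\sqrt n}.\tag{7}$$

First we check that this pair satisfies (A2). By (A4), (5) and (6),

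$$\|\alpha H\|_\infty^2\le\frac{C\mu^2\kappa^3J^2\log^2n}{\sqrt k}\le\frac{C(NJ)^2\log^2n}{\sqrt k}\to0,\qquad T^2\|\beta H\|_\infty^2\le\frac{C\kappa}m\to0.$$

Since $H$ is odd, $g$ and $q$ are densities, and (A2)(i) holds. Bernstein's inequality for trigonometric polynomials, $\|H'\|_\infty\le T\|H\|_\infty$, gives (A2)(ii). The intra-cluster correlation tends to $\rho$.

For (A2)(iii), note that if $u\sim N(\hat u,v)$, then

$$\begin{aligned}2E[\sin tu\,\sin w(x-u)]={}&e^{-v(t+w)^2/2}\cos\{(t+w)\hat u-wx\}\\&-e^{-v(t-w)^2/2}\cos\{(t-w)\hat u+wx\}.\end{aligned}\tag{8}$$

Also $|E\sin tu|$ and $|E\sin t(x-u)|$ are at most $e^{-vt^2/2}$.

Let $E_0$ denote expectation under the normal pair, and let $\varphi$ be the standard normal density. Then

$$f(x)/\varphi(x)=E_0[(1+\alpha H(u))(1+\beta H(x-u))\mid x],$$

where $u\mid x\sim N(\rho x,\rho(1-\rho))$. Distinct frequencies are at least $\Delta$ apart, so (8) gives

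$$f(x)=\varphi(x)\Big\{1-\frac\mu{\sqrt n}\sum_t\xi_t^2\cos tx+\text{remainder}\Big\}.\tag{9}$$

The remainder is a sum of polynomially many sinusoids, with frequencies at most $2T$ and negligible coefficients. The Fourier transform of $\varphi(x)\cos tx$ is a pair of normal curves centered at $\pm t$. The integral in (A2)(iii), evaluated for $f-\varphi$, is therefore at most $CT^{2s}J\kappa\mu^2/n+o(1)$. This tends to zero by (6), so (A2) holds.

Next consider a whole cluster $X=(x_1,\dots,x_m)$. Let $P_0$ be its law under the normal pair. Under $P_0$, $u\mid X\sim N(\hat u,v)$, where

$$\hat u=\frac{m\rho\,\bar x}{1-\rho+m\rho},\qquad v=\frac{\rho(1-\rho)}{1-\rho+m\rho}\asymp\frac1m.$$

For $t$ and $w$ in the same block, define $\omega_{tw}=e^{-v(t-w)^2/2}$ and

$$\psi_{tw}(X)=-\sqrt{\frac2m}\sum_{i=1}^m\cos\{(t-w)\hat u+wx_i\},\qquad\theta_{tw}=\frac{\mu\,\omega_{tw}\xi_t\xi_w}{\sqrt{2k}}.$$

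Put $\Lambda=\sum\theta_{tw}\psi_{tw}$, where the sum runs over all blocks.

Let $\Omega$ be the event that every $|\psi_{tw}|\le\log n$. Since $|\psi_{tw}|\le\sqrt{2/m}\,|\sum_ie^{\mathrm iw\varepsilon_i}|$, Hoeffding's inequality shows that $P_0(\Omega^c)$ is negligible. Write $Q=P_0(\cdot\mid\Omega)$ and $\lambda=k^{-1/5}$. On $\Omega$, by (A4), (5) and (6),

$$\sum|\theta_{tw}\psi_{tw}|\le\frac{CJ\kappa^2\mu\log n}{\sqrt k}\le\frac{CT\sqrt N}{\Delta\sqrt k}\le\lambda.\tag{10}$$

Let $P^*$ be the law whose $Q$-density is proportional to $1+\Lambda$.

**Lemma 3**

Under $Q$, the constant function and the $\psi_{tw}$ are orthonormal up to negligible errors. The law of $k$ clusters from (7) is within $o(1)$ in total variation of $(P^*)^k$, uniformly in the assigned vectors.

**Proof**

Under $P_0$, a linear form $b'X$ has variance $\rho(\sum b_i)^2+(1-\rho)|b|^2$, and the mean of its cosine is $e^{-\operatorname{Var}(b'X)/2}$.

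The coefficient vector of $(t-w)\hat u+wx_i$ is within distance one of $w$ times the $i$th unit vector, and its entries sum to $t+O(1)$. Each such form, and each sum or difference of two of them, thus has variance at least $\Delta^2/C$. The only exception is the difference of two forms with the same $(t,w,i)$. This proves near-orthonormality under $P_0$. It carries over to $Q$ because $|\psi_{tw}|\le\sqrt{2m}$.

The likelihood ratio of one cluster from (7) relative to $P_0$ is

$$L=E_0\Big[(1+\alpha H(u))\prod_i(1+\beta H(\varepsilon_i))\ \Big|\ X\Big].$$

Put $\sigma^2=\beta^2E_0H(\varepsilon_1)^2\le2\beta^2J\kappa$. The variables $H(\varepsilon_i)$ are independent and centered. By Jensen's inequality, the part of $L$ containing two or more of them has second moment at most

$$4\{(1+\sigma^2)^m-1-m\sigma^2\}\le4(m\sigma^2)^2\le\frac{16}{k\log^2n}.$$

Similarly $E_0L^2\le C$.

Apply (8) and the sentence after it to the remaining terms. Since $vG^2\ge\log^2n/C$, all are negligible apart from the constant and the second term of (8) with $t,w$ in the same block. Those terms sum to $1+\Lambda$; the signs $e_j$ cancel. Hence $E_0(L-1-\Lambda)^2=o(1/k)$.

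On $\Omega$ we have $1+\Lambda\ge1/2$. The normalizing constant of $P^*$ differs negligibly from one, and $E_0[L1_{\Omega^c}]$ is negligible. The squared Hellinger distance for one cluster is therefore $o(1/k)$, and that for $k$ clusters is $o(1)$. ∎

The next step generates the sample from $Y$. Density and Gaussian experiments are known to be close in many settings (see Nussbaum (1996)), but here we need a fast transformation that does not know $\xi$. Sampling independently with $Y$ plugged in would add a second layer of noise. Instead, each draw corrects for the earlier ones, as in the approximation of conditioned random walks by Broniatowski and Caron (2014).

**Lemma 4**

Suppose the vectors of all blocks but one are known, and $Y=\mu\xi\xi'+Z$ is observed for the remaining vector $\xi$. In time polynomial in $n$, one can generate $k$ clusters whose law is within $o(1)$ in total variation of $(P^*)^k$, uniformly in all the vectors.

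**Proof**

Let $\psi$ and $\theta$ be the vectors, of length $d=N^2$, belonging to the unknown block. Write $\Lambda=\Lambda_0+\theta'\psi$, where $\Lambda_0$ is known. By (A4) and (5), $d\lambda\le\Delta^{-2}$ and $|\theta|^2\le\lambda$. With a fresh standard normal matrix $Z^*$, form

$$S_1=\sqrt{2k}\,\Big(\omega_{tw}Y_{tw}+\sqrt{1-\omega_{tw}^2}\,Z^*_{tw}\Big)_{t,w}\sim N(2k\theta,2kI).$$

Put $k_c=2k+1-c$. For $c=1,\dots,k$, draw $X_c$ from the $Q$-density proportional to

$$1+\Lambda_0+[\psi'S_c/k_c],\tag{11}$$

where $[\cdot]$ truncates to $[-1/2,1/2]$. Then set $S_{c+1}=S_c-\psi(X_c)$. Since (11) lies in $[1/4,2]$ on $\Omega$, rejection sampling from $P_0$ succeeds within $n$ proposals, except with negligible probability.

We compare this with an ideal law. Under it, the $X_c$ are independent draws from $P^*$, the vector $S_{k+1}\sim N(k\theta,kI)$ is independent of them, and $S_c=S_{c+1}+\psi(X_c)$. Expectations below refer to the ideal law.

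Put $\tilde S_c=S_c-k_c\theta$. By Lemma 3 and (10), $E\psi(X_c)-\theta$ is negligible, and $\operatorname{Cov}\psi(X_c)=I+O(\lambda)$ in operator norm. Thus $E\tilde S_c$ is negligible and $E\tilde S_c\tilde S_c'=k_c(I+O(\lambda))$.

By Hoeffding's inequality, all coordinates of all the $\tilde S_c$ are at most $\sqrt k\log^2n$ in absolute value, except with negligible probability. On this good event, throughout $\Omega$,

$$|\psi'\tilde S_c/k_c|\le d\log^3n/\sqrt k\le\lambda.$$

There is then no truncation in (11), and its normalizing constant differs negligibly from one. Up to such factors, its ratio to the density of $P^*$ at $X_c$ is $1+y_c$, where

$$y_c=\frac{\psi(X_c)'\tilde S_c}{k_c(1+\Lambda(X_c))},\qquad|y_c|\le2\lambda.$$

Off the good event the log ratios are bounded, and the $y_c$ have polynomially bounded moments. That event therefore contributes negligibly.

Write $\tilde S_c=\tilde S_{c+1}+\psi(X_c)-\theta$, where $\tilde S_{c+1}$ is independent of $X_c$. In $Ey_c$, the denominator $1+\Lambda$ cancels the density of $P^*$. Up to negligible terms,

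$$Ey_c=\frac d{k_c},\qquad Ey_c^2\le(1+C\lambda)\frac{k_cd+Cd^2\log^4n}{k_c^2}\le(1+C'\lambda)\frac d{k_c}.$$

For $|y|\le2\lambda$, we have $\log(1+y)\ge y-(1/2+C\lambda)y^2$.

Given the $X_c$, the map from $S_{k+1}$ to $S_1$ is a translation. The Kullback–Leibler divergence of the ideal law of $(S_1,X_1,\dots,X_k)$ from the generated law is therefore at most

$$\frac d2\log2+\Big(\frac{E|\tilde S_1|^2}{4k}-\frac d2\Big)-\Big(\frac12-C\lambda\Big)\sum_{c=1}^k\frac d{k_c}+o(1).$$

The first two terms come from the two normal densities, and the second is $O(d\lambda)$. Since $\sum_c1/k_c\ge\log2-1/k$, the whole expression is at most $Cd\lambda+o(1)=o(1)$. Pinsker's inequality completes the proof. ∎

**Theorem 2**

Consider a sequence of designs satisfying (A3) and spike problems satisfying (A4), with $\Gamma=\sqrt m/(\kappa\mu^2)$. Suppose an estimator satisfies

$$R(\hat f)=o\big(r(\Gamma)/\log n\big)$$

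over the model (A1)–(A2). Then the spike problem has a test whose error tends to zero. Its running time is at most a polynomial in $n$ times that of $\hat f$.

**Proof**

By Lemma 1, the hypothesis forces $T^{2s}\le k$ eventually. Thus the construction above applies, and $R(\hat f)=o(T^{-2s}/\log n)$.

Choose a block $j^*$ uniformly and assign the unknown $\xi$ to it. Independently for each other block, assign zero or a draw from the alternative, with equal probabilities. Generate a sample by Lemma 4 and apply $\hat f$, truncated to $[0,1]$. The truncation cannot increase the loss, since $0\le f\le1$.

For a function $F$, put

$$a_t(F)=\frac1\pi\int_{-\pi}^\pi\frac{F(x)}{\varphi(x)}\cos tx\,dx.$$

By (9), $a_t(f)=-\mu\xi_t^2/\sqrt n$ up to a negligible error. Compute Monte Carlo estimates $\hat a_t$ of $a_t(\hat f)$ from $n^2$ uniform points. Reject the null if

$$\sum_{t\in W_{j^*}}\hat a_t^2>\frac{\kappa\mu^2}{8n}.$$

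A wrong decision implies $\sum_{t\in W_{j^*}}(\hat a_t-a_t(f))^2\ge\kappa\mu^2/(Cn)$.

Give the two hypotheses equal probability. The $J$ vectors are then independent, identically distributed, and independent of $j^*$. By Lemmas 3 and 4, we may replace the generated sample by an exact sample from (7), at a cost of $o(1)$. The exact sample and the vectors are jointly independent of $j^*$.

By Bessel's inequality, the expected squared error of the $\hat a_t$, summed over all blocks, is at most $C(R(\hat f)+T/n^2)$. Markov's inequality and (6) bound the probability of a wrong decision by

$$\frac{Cn\,(R(\hat f)+T/n^2)}{J\kappa\mu^2}+o(1)\le CT^{2s}\log n\,\big(R(\hat f)+T/n^2\big)+o(1)\to0.\qquad∎$$

The first consequence requires no conjecture.

**Corollary 1**

Under (A1)–(A3), every estimator has $R\ge r(m^{1/2})/(C\log n)$.

**Proof**

Take $N=\kappa=\mu=1$ in Theorem 2. No test of $N(0,1)$ against $N(1,1)$ from one observation has vanishing error. ∎

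For the time bounds, say that a test *succeeds* if its error tends to zero along some infinite sequence of problem sizes. I use two hypotheses.

**(H1)** For each $\delta\in(0,1/2)$, no polynomial-time test succeeds in distinguishing a uniformly random graph on $N_0$ vertices from one with a clique planted on $\lceil N_0^{1/2-\delta}\rceil$ random vertices.

**(H2)** Let $1/2<b<1$, $\kappa=N^b$ and $\mu=\sqrt N/(4\kappa)$. Under the alternative, let the $\xi_t$ be independent, equal to each of $\pm1$ with probability $\kappa/(2N)$, and zero otherwise. For $0<a<2b-1$, no test running in time $\exp(N^a)$ succeeds in the spike problem.

(H1) is the planted clique conjecture; Brennan et al. (2019, Conjecture 3.1) state a stronger form. (H2) is the trade-off predicted by Ding et al. (2024), on the basis of low-degree polynomial bounds, for the spiked Wigner model. Their symmetric matrix is equivalent to $Y$, because $Y-Y'$ is independent noise.

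**Corollary 2**

Assume (A1)–(A3) and fix $\delta>0$.

(i) Under (H1), every polynomial-time estimator has, for all large $n$,
$$R\ge r(m^{1/4+\delta})/\log^2n.$$

(ii) Under (H2), for $0<\tau<1/2$, every estimator running in time $\exp(m^\tau)$ has, for all large $n$,
$$R\ge r(m^{1/4+\tau/2+\delta})/\log^2n.$$

**Proof**

We may take $\delta$ small. Suppose the bound fails along a sequence of designs. Put $N=4N_0$, where $N_0=\lfloor\sqrt m/(4\Delta)\rfloor$. Then $N=m^{1/2+o(1)}$, and $n$ is at most polynomial in $N$.[^2]

For (ii), take $b=1/2+\tau+\delta$ in (H2). Conditioning on between $\kappa/2$ and $2\kappa$ non-zero entries changes the alternative by $o(1)$. Condition (A4) holds, and $\Gamma=m^{1/4+\tau/2+\delta/2+o(1)}$. Theorem 2 gives a successful test running in time $n^C\exp(m^\tau)\le\exp(N^{2\tau+\delta})$. This contradicts (H2).

For (i), take $\kappa=\lceil N_0^{1/2-\delta}\rceil$ and $\mu=1/\log N$. Then (A4) holds and $\Gamma=m^{1/4+\delta/2+o(1)}$. By Theorem 2, it suffices to convert the graph into a spike problem in which $\xi$ is the indicator of a random set of size $\kappa$. The two steps follow Brennan et al. (2019) and Ma and Wu (2015).

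First place the adjacency matrix, in random order, on a random set $I$ of $N_0$ indices of a symmetric $N\times N$ array. Fill the other off-diagonal positions with fair bits. Let the diagonal be the indicator of a random superset of $I$, of size $\max(N_0,\operatorname{Bin}(N,1/2))$.

Given the clique, which is empty under the null, this superset is uniform among sets of its size containing the clique. It is also independent of the off-diagonal entries. The total variation distance between $\operatorname{Bin}(N,1/2)$ and $\kappa+\operatorname{Bin}(N-\kappa,1/2)$ is $O(\kappa/\sqrt N)$. Up to $o(1)$, the entries on and above the diagonal are therefore one where $\xi_t\xi_w=1$, and independent fair bits elsewhere.

Next let $a=\sqrt2\mu$ above the diagonal and $a=\mu$ on it. Replace each one by a draw from $N(a,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(y)-\varphi(y-a))_+$, using rejection sampling. The discarded negative part has mass at most $\exp(-\log^2N/C)$, so a fair bit becomes $N(0,1)$ up to a negligible error.

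Finally, from each resulting entry $z$ above the diagonal and a fresh standard normal $z^*$, form $Y_{tw}=(z+z^*)/\sqrt2$ and $Y_{wt}=(z-z^*)/\sqrt2$. Keep the diagonal. The result is within $o(1)$ of $\mu\xi\xi'+Z$. ∎

Theorem 1 matches these three lower bounds up to factors $n^{o(1)}$. The respective search depths are $j=\lfloor\sqrt m\rfloor$, $j=1$, and $j=\lfloor m^\tau/(C\log n)\rfloor$.

## 4. RATES AT THE BEST CLUSTER SIZE

Which cluster size should be chosen if the total number of observations is fixed? Put

$$e(\nu)=\frac{2s(1+\nu)}{2s(1+\nu)+1}.$$

**Corollary 3**

Assume (A1) and (A2), and allow any balanced design with at most $n$ observations. The best attainable $R$ is of order $n^{-e(0)}$ for the kernel estimators of Lemma 1, and is $n^{-e(1/2)+o(1)}$ for unrestricted estimators. Under (H1), it is $n^{-e(1/4)+o(1)}$ for polynomial-time estimators.

**Proof**

The minimum over $m$ of $m/n+(nm^\nu)^{-2s/(2s+1)}$ is of order $n^{-e(\nu)}$, attained at $m\asymp n^{1-e(\nu)}$. Apply Lemma 1, Theorem 1, and Corollaries 1 and 2.

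It remains to exclude designs outside (A3). If $m>n^{1/3}$, Lemma 1 gives $R\ge n^{-2/3}/C$. If $m<n^\gamma$, an estimator for that design also serves for $k$ clusters of size $\lceil n^{2\gamma}\rceil$, by discarding observations. Corollary 1 then gives $R\ge n^{-e(0)-O(\gamma)}$. For small $\gamma$, this exceeds $n^{-e(1/4)}$. ∎

Table 1 gives the exponents for the degrees of smoothness usually associated with second-order and fourth-order kernels.

**Table 1.** Exponent $e$ in the Best Worst-Case IMSE, $n^{-e+o(1)}$

| Estimators | $\Gamma$ | Best $m$ | $e$ | $s=2$ | $s=4$ |
|---|---|---|---|---|---|
| Kernel | $1$ | at most $n^{1/(2s+1)}$ | $2s/(2s+1)$ | $4/5$ | $8/9$ |
| Polynomial time, under (H1) | $m^{1/4}$ | $n^{2/(5s+2)}$ | $5s/(5s+2)$ | $5/6$ | $10/11$ |
| Unrestricted | $m^{1/2}$ | $n^{1/(3s+1)}$ | $3s/(3s+1)$ | $6/7$ | $12/13$ |

Under (H1), the polynomial-time and unrestricted rates differ by a power of $n$ whenever $m\asymp n^a$ with $0<a<2/(5s+2)$. For larger clusters satisfying (A3), $\hat f_1$ already attains $1/k$ up to logarithms. Thus the time budget affects the design as well as the estimator: an analyst confined to polynomial time should sample fewer and larger clusters.

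## 5. CONCLUSION

In the balanced error components model, no non-random choice of kernel and window width improves on the rate $r(1)$. Using the cluster labels directly does improve on it when the clusters grow. The statistical limit is a gain of $m^{1/2}$ in effective sample size. Under the planted clique conjecture, polynomial-time estimators can obtain only the square root of that gain. Under (H2), the exponent between these extremes is linear in $\tau$ when the running time is $\exp(m^\tau)$. The hard cases are uniformly small relative perturbations of the normal model with any given intra-cluster correlation in $(0,1)$.

These are asymptotic, worst-case statements, and they do not promise gains for small clusters. The exact logarithmic factors, and smoothness below $s=2$, are not settled here.

[^1]: As is customary in this literature, I treat elementary functions and random draws as exact. They, and the quadratures, singular value decompositions and linear programs used below, are to be computed to sufficiently high inverse-polynomial accuracy.

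[^2]: The test need not be told the design. Only polynomially many pairs $(k,m)$ correspond to a given $N$. An algorithm can estimate the error of each resulting test on simulated instances and keep the best.
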